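# Reducing Estimation Bias via Target Averaging: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Triplet-Average Deep Deterministic policy gradient algorithm (TADD) averages the last $K$ copies of a softly updated target critic, on the grounds that less variance brings less bias. We ask whether this reasoning holds in every Markov decision process (MDP), using the additive error model in which it was proposed. The variance claim does hold: for a fixed policy, the average never raises the variance of any action value. The conclusion about bias fails. For every $K\ge2$ and every soft update rate below an explicit threshold $\tau_K>2/3$, the average can multiply the overestimation by an arbitrarily large factor. With the published $\tau$, $K$ and $\beta$, it can turn an almost certainly correct decision into a coin toss. We then determine which changes to a target rule are safe. Represent each rule by the generating function of its weights. A rule $W$ never overestimates more than a rule $V$ with $V'(0)>0$, over all MDPs and error laws, if and only if $W=V\circ\Phi$ for a third rule $\Phi$. This criterion yields a nested average with a guarantee in every MDP.**

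***Index Terms*—Reinforcement learning, estimation bias, target networks, averaging, subordination.**

## I. Introduction

Value-based reinforcement learning builds its regression targets from its own earlier estimates. Those estimates contain errors, and a maximum over actions turns centered errors into overestimation [11].

One family of remedies uses several critics [5], [12]. Its effect has been quantified for a single backup [4], [6]. A second family smooths one critic over time. The Deep Deterministic Policy Gradient algorithm (DDPG) uses a soft target update [8], and Averaged-DQN uses the mean of the last $K$ critics [1]. Anschel *et al.* [1] prove that this mean reduces variance on a unidirectional chain. More recent studies of target rules address stability [7], update frequency [13], and the linear response to drift and disturbances [16].

Wu *et al.* [15] stack the two kinds of smoothing in TADD by averaging $K$ successive soft targets. They support this design with a variance calculation along one trajectory, and they expect the bias to fall with the variance. Neither that calculation nor the one in [1] treats a state that can be reached at several depths, and neither compares long-run biases.

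Does averaging a target that is already smoothed reduce its bias? More generally, when is one target rule less biased than another in every MDP? To our knowledge these questions have not been studied. Our contributions are the following.

- We prove the variance reduction of [15], as a weak inequality, in every finite MDP (Theorem 1).
- We find the exact rate $\tau_K$ below which averaging can increase the variance of an action gap. Below it, both this variance and the overestimation can grow by any factor (Theorem 2). The gap is amplified with all three critics present as well (Corollary 1).
- We characterize when one target rule has no more bias than another in all MDPs (Theorem 3). It follows that Averaged-DQN never overestimates more than hard updates, that overestimation is monotone in the soft update rate, and that the average in TADD has a safe replacement for a single critic (Corollary 2).

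## II. Preliminaries

Consider a finite MDP with state-action pairs $x=(s,a)$, reward $r$, transition kernel $p$ and discount $\gamma\in(0,1)$. Terminal states are allowed and have value zero. The Bellman operator is

$$(TQ)(x)=r(x)+\gamma\sum_{s'}p(s'|x)\max_{a'}Q(s',a'),$$

and its fixed point is $Q^*$. For a fixed policy $\pi$, we replace $T$ by $Q\mapsto r+\gamma PQ$, where $P$ is the transition matrix on pairs.

Let $C(z)=\sum_k c_kz^k$ be a power series with absolutely summable coefficients. It acts on a process $X$ by $(CX)_t=\sum_kc_kX_{t-k}$. The norms $\|C\|_1$ and $\|C\|_2$ are those of its coefficient sequence.

### A. Target Rules and Approximation Error

A *target rule* is a series $W(z)=\sum_{k\ge1}w_kz^k$ with $w_k\ge0$ and $W(1)=1$. Following the error model of [1] and [15, Eq. (11)], a single critic evolves as

$$\bar Q_t=(WQ)_t,\qquad Q_t=T\bar Q_t+Z_t. \tag{1}$$

The error vectors $Z_t$ are independent and identically distributed (i.i.d.) over $t\in\mathbb Z$, with mean zero and finite covariance matrix $\Sigma$. We call the errors *standard* if their entries are also i.i.d., are bounded by some $\epsilon$, and have variance $\delta^2>0$. The uniform errors of [11], [15] are standard.

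The map $Q\mapsto T(WQ)+Z$ is monotone, and it is a $\gamma$-contraction in the norm $\sup_t\mathbb E\|Q_t\|_\infty$. Iterating it gives two facts.

- Equation (1) has a unique solution of finite norm. This solution is stationary and has the form $Q^W_t=\Psi_W(Z_t,Z_{t-1},\dots)$ with $\Psi_W$ measurable.
- Every process $Y$ of finite norm with $Y\ge T(WY)+Z$ satisfies $Y\ge Q^W$.

The long-run bias is

$$B_W(x)=\mathbb E\,Q_t^W(x)-Q^*(x).$$

Convexity of $T$ gives $\mathbb EQ^W_t\ge T\,\mathbb EQ^W_t$, so $B_W\ge0$.

We regard $(w_k)$ as the law of a random lag, with mean $\mu(W)$ and variance $\sigma^2(W)$. Its *relative spread* is

$$\chi(W)=\sigma^2(W)/\mu(W)^2.$$

### B. Soft Update and Average Q-value

A hard update, as in the Deep Q-Network [10], is the rule $W=z$. For $\tau\in(0,1]$, put $\rho=1-\tau$ and

$$U(z)=U_\tau(z)=\frac{\tau z}{1-\rho z},\qquad A_K(z)=\frac1K\sum_{k=0}^{K-1}z^k.$$

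The soft update is $U$, and Averaged-DQN is $zA_K$. The average Q-value of [15] is the product $UA_K$. Note that $\mu(U)=1/\tau$, $\sigma^2(U)=\rho/\tau^2$ and $\chi(U)=\rho$.

### C. Triplet Critics

In the tabular form of TADD, three critics with independent errors share one target:

$$Q_{i,t}=y_t+Z_{i,t},\qquad y_t(x)=r(x)+\gamma\sum_{s'}p(s'|x)H_t(s').$$

Their soft copies are $Q'_i=UQ_i$. The actor chooses an action $a_t(s)$ that maximizes $Q'_{1,t}(s,\cdot)$, and

$$H_t(s)=\big[\beta\min(Q'_{1,t},Q'_{2,t})+(1-\beta)(A_KQ'_3)_t\big](s,a_t(s)). \tag{2}$$

The case $K=1$ is the algorithm called TDD in [15]. We use (2) only on acyclic MDPs, where backward induction determines its stationary solution.

## III. The Amplification Phenomenon

We first show that averaging never increases the variance of an individual value. We then show that it can nevertheless make differences between values much noisier.

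**Theorem 1:** Fix any finite MDP and any policy, and suppose that all entries of $\Sigma$ are nonnegative. Let $A$ be any probability generating function, for example $A_K$. Then, for every $\tau$ and every pair $x$,

$$\operatorname{Var}Q^{UA}_t(x)\le\operatorname{Var}Q^U_t(x).$$

The same inequality holds for $\bar Q_t(x)$.

*Proof:* Under a rule $W$, either centered quantity has the form

$$\sum_{n\ge0}p_n^\top(W^nZ)_t,$$

where the vectors $p_n\ge0$ decay geometrically and do not depend on $W$. For $Q_t(x)$ we have $p_n^\top=\gamma^nP^n(x,\cdot)$. For $\bar Q_t(x)$ the index is shifted by one.

Let $D_n$ be a random walk with $D_0=0$ and steps of law $A$, independent of $Z$. Set

$$X=\sum_np_n^\top(U^nZ)_{t-D_n}.$$

The centered quantity under $UA$ is $\mathbb E[X|Z]$. Its variance is therefore at most $\mathbb EX^2$.

Let $\Gamma_n$ and $\Gamma'_n$ be two further independent walks from zero, with steps of law $U$. Let $\kappa_m$ be the probability mass function of $\Gamma'_m-\Gamma_m$. Given $D$, the term of $\mathbb EX^2$ indexed by $n\ge m$ is $p_n^\top\Sigma p_m\ge0$ times

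$$\Pr(\Gamma_n+D_n=\Gamma'_m+D_m\mid D)=\mathbb E\big[\kappa_m(\Gamma_n-\Gamma_m+D_n-D_m)\mid D\big]. \tag{3}$$

The function $\kappa_1(j)\propto\rho^{|j|}$ is symmetric and nonincreasing in $|j|$. Convolution preserves these properties, because such laws are mixtures of uniform laws on symmetric intervals. This is the lattice form of Wintner's theorem [14]. Hence every $\kappa_m$ is nonincreasing on $\{0,1,\dots\}$.

Both $\Gamma_n-\Gamma_m$ and $D_n-D_m$ are nonnegative, so (3) is at most its value at $D\equiv0$. Summing over $n$ and $m$ bounds $\mathbb EX^2$ by the variance under $U$. ■

Decisions depend on action gaps, in which errors common to two actions cancel. When the actions reach the same state after different numbers of steps, the cancellation depends on how far their accumulated lags overlap. The next construction shows that the relative spread $\chi$ controls this overlap.

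Fix an integer $m\ge2$. For an integer $N\ge2$, put

$$L=N^m,\qquad n=N^{2m+1},\qquad M=(m+1)(n+mL).$$

The *fork* is the following MDP.

- A starting pair $x_0$ leads to a state $s$ with two actions. Every other state has one action.
- Action 1 draws an even $i\in\{0,\dots,m\}$ and action 2 draws an odd $i$, in both cases with probability $2^{1-m}\binom mi$.
- The process then enters one of $M$ disjoint corridors reserved for $i$, chosen uniformly. It reaches a common state $c_0$ exactly $n+iL$ steps after $s$.
- It continues through $c_1,\dots,c_{n-1}$ and terminates.
- Action 1 at $s$ pays $\Delta\ge0$. All other rewards are zero.

Let $G$ be the gap on which the decision at $s$ is based. For a single critic, $G=\bar Q_t(s,1)-\bar Q_t(s,2)$. For triplet critics, $G=Q'_{1,t}(s,1)-Q'_{1,t}(s,2)$.

At a state with one action, the value passed upstream has the form $Wy+\zeta$. Here $y$ is the regression target and $\zeta$ depends only on the errors at that state. For a single critic,

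$$W=UA_K,\qquad \zeta=WZ.$$

For triplet critics, (2) gives

$$W=U\big(\beta+(1-\beta)A_K\big),\qquad \zeta=\beta\min(UZ_1,UZ_2)+(1-\beta)UA_KZ_3. \tag{4}$$

Assume that the errors are standard and that $\beta<1$. Then $|\zeta_t|\le\epsilon$. The covariances of $\zeta$ decay geometrically, because deleting the errors older than $k$ steps changes $\zeta_t$ by a geometrically small amount. Thus $\zeta$ has a continuous spectral density

$$f(\theta)=\sum_k\operatorname{Cov}(\zeta_0,\zeta_k)e^{ik\theta}.$$

For a single critic, $f(0)=\delta^2$. For triplet critics, the two summands of $\zeta$ are independent, so $f(0)\ge(1-\beta)^2\delta^2>0$.

**Lemma 1:** Let $\tau<1$ and $K\ge1$, and consider either algorithm under these assumptions. If the discount $\gamma_N<1$ is close enough to 1 for each $N$, then $|\mathbb EG-\Delta|\le1$ and

$$\lim_{N\to\infty}\frac{\operatorname{Var}G}{\sqrt N}=\frac{C_m\,f(0)}{\mu(W)\,\chi(W)^{m+1/2}}, \tag{5}$$

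where $C_m>0$ depends only on $m$. Moreover, $(G-\mathbb EG)/\sqrt{\operatorname{Var}G}$ does not depend on $\Delta$ and converges in law to a standard normal variable.

*Proof:* For fixed $N$, the mean and variance of $G-\Delta$ are polynomials in $\gamma$. We compute them at $\gamma=1$ and then choose $\gamma_N$ so that each changes by at most 1.

Put $R=W$ for a single critic and $R=U$ for triplet critics. A state reached $d$ steps after $s$ enters the estimate through the filter $RW^{d-1}$. The binomial theorem therefore gives

$$G=\Delta+G_0+2^{1-m}\sum_{j=0}^{n-1}\big(RW^{n+j-1}(1-W^L)^m\zeta(c_j)\big)_t. \tag{6}$$

Here $G_0$ collects the errors at $s$ and in the corridors. There are at most $M^2$ corridor states, each with weight at most $1/M$. Hence $\operatorname{Var}G_0\le3\epsilon^2$.

Since $\sum_i(-1)^ii\binom mi=0$, the two actions visit the same expected number of states. The contributions of $\mathbb E\zeta$ cancel, and $\mathbb EG=\Delta$.

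Different states contribute independently. Evaluating the filters at $e^{i\theta}$, the last term of (6) has variance

$$\frac{4^{1-m}}{2\pi}\int_{-\pi}^{\pi}f(\theta)\,|R|^2\,|1-W^L|^{2m}\sum_{j=n}^{2n-1}|W|^{2j-2}\,d\theta. \tag{7}$$

Write $\mu=\mu(W)$ and $\chi=\chi(W)$, and substitute $\theta=\omega/(\mu\sqrt n)$. As $L/\sqrt n\to0$, for each fixed $\omega$ we have $R\to1$ and

$$\frac{\sqrt n}{L}\,|1-W^L|\to|\omega|,\qquad \frac1n\sum_{j=n}^{2n-1}|W|^{2j-2}\to\int_1^2e^{-\chi u\omega^2}du.$$

Dominated convergence applies, because $|1-W^L|\le L\mu|\theta|$ and, for some $c>0$,

$$\max(|R|^2,|W|^2)\le|U|^2=\frac{\tau^2}{\tau^2+4\rho\sin^2(\theta/2)}\le e^{-c\theta^2}\quad\text{on }[-\pi,\pi].$$

Thus (7), divided by $L^{2m}n^{1/2-m}=\sqrt N$, converges to

$$\frac{4^{1-m}f(0)}{2\pi\mu}\int_1^2\!\!\int_{\mathbb R}\omega^{2m}e^{-\chi u\omega^2}\,d\omega\,du.$$

Rescaling $\omega$ by $\sqrt\chi$ gives (5).

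Finally, for every $\gamma\le1$, the variable $G-\mathbb EG$ is a sum of independent centered terms, one for each state, each bounded by $4\epsilon$. Its variance tends to infinity, so Lindeberg's central limit theorem applies. ■

We next determine when averaging lowers $\chi$. The rule $UA_K$ has

$$\mu=\frac1\tau+\frac{K-1}2,\qquad \sigma^2=\frac\rho{\tau^2}+\frac{K^2-1}{12}.$$

Consequently,

$$\sigma^2-\rho\mu^2=\frac{K-1}{12\tau}\,q_K(\rho),\qquad q_K(\rho)=K+1-(4K+10)\rho+3(K-1)\rho^2. \tag{8}$$

For $K\ge2$ the polynomial $q_K$ is convex, with $q_K(0)>0$, $q_K(1/3)=-8/3$ and $q_K(1)=-12$. It therefore has exactly one root $1-\tau_K$ in $[0,1]$, where

$$\tau_K=1-\frac{K+1}{2K+5+\sqrt{K^2+20K+28}}>\frac23.$$

For example, $\tau_2=2\sqrt2-2\approx0.828$, and $\tau_K\to2/3$ as $K\to\infty$. To show that this threshold is exact, we need Littlewood's subordination theorem.

**Lemma 2 (Littlewood [9]):** Let $\Phi$ be analytic on the open unit disc, with $\Phi(0)=0$ and $|\Phi|\le1$. Then $\|g\circ\Phi\|_2\le\|g\|_2$ for every power series $g$ with $\|g\|_2<\infty$.

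**Theorem 2:** Let $K\ge2$, and compare the single critics with rules $UA_K$ and $U$.

1) Suppose that $\tau\ge\tau_K$. For every MDP, fixed policy and error law, averaging does not increase the variance of any linear combination of the entries of $Q_t$ or of $\bar Q_t$.

2) Suppose that $\tau<\tau_K$. For every standard error law and every $C>0$, there is an acyclic MDP with zero rewards and one binary decision in which averaging multiplies the variance of the action gap by more than $C$, and

$$B_{UA_K}(x_0)>C\,B_U(x_0)>0.$$

Nevertheless, the variance of neither action value at that decision increases.

*Proof:* For part 1, write $A=A_K$ and define

$$\Phi(z)=\frac{zA(z)}{1-\rho z(1-A(z))}.$$

Substitution gives $U\circ\Phi=UA$. Since $\rho<1/3$, the denominator has no zero on the closed unit disc. We claim that, for $z=e^{i\theta}$ and $0\le\theta\le\pi$,

$$E(\theta):=|1-\rho z(1-A)|^2-|A|^2\ge0.$$

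If $\theta\ge2\pi/K$, then $|A|\le1/(K\sin(\pi/K))\le1/2$. Hence $|1-\rho z(1-A)|\ge1-\frac13\cdot\frac32=\frac12$, and the claim holds.

If $\theta<2\pi/K$, put $h_j=|1-z^j|^2$. Direct expansion gives

$$1-|A|^2=\sum_{j=1}^{K-1}\frac{K-j}{K^2}h_j,\qquad |1-A|^2=\sum_{j=1}^{K-1}\frac{j}{K^2}h_j,$$

$$-2\operatorname{Re}\big(z(1-A)\big)=h_1-\frac1K\sum_{j=1}^Kh_j.$$

Thus $E=\sum_{j=1}^Kb_jh_j$, where

$$b_j=\frac{\tau K-(1-\rho^2)j}{K^2}+\rho\,\mathbf 1_{\{j=1\}}\quad(j<K),\qquad b_K=-\frac\rho K.$$

The numbers $b_1,\dots,b_{K-1}$ decrease and $b_K\le0$. So there is an index $j_0\le K$ with $b_j\ge0$ for $j<j_0$ and $b_j\le0$ for $j\ge j_0$. Also, $h_j/j^2=4\sin^2(j\theta/2)/j^2$ is nonincreasing in $j\le K$, because $j\theta/2\le\pi$. Comparing term by term,

$$E\ge\frac{h_{j_0}}{j_0^2}\sum_{j=1}^Kb_jj^2=\frac{h_{j_0}}{j_0^2}\cdot\frac{K-1}{12}\,q_K(\rho)\ge0.$$

This proves the claim. By conjugation symmetry and the maximum principle, $|\Phi|\le1$ on the disc.

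Under any rule $W$, the variance of $\lambda^\top Q_t$ is $\sum_i\|g_i\circ W\|_2^2$, where $g_i(u)$ is the $i$th entry of $\lambda^\top(I-\gamma uP)^{-1}\Sigma^{1/2}$. For $\bar Q_t$, multiply $g_i(u)$ by $u$. Since $g_i\circ(UA)=(g_i\circ U)\circ\Phi$, Lemma 2 proves part 1.

For part 2, (8) gives $\chi(UA_K)<\rho=\chi(U)$. Take the fork with $\Delta=0$, using a discount that is close enough to 1 for both rules. By Lemma 1, the ratio of the two gap variances converges, as $N\to\infty$, to

$$\frac{\mu(U)}{\mu(UA_K)}\left(\frac{\rho}{\chi(UA_K)}\right)^{m+1/2}. \tag{9}$$

This limit tends to infinity with $m$.

Both action values at $s$ have mean zero, so the bias at $x_0$ is $\frac\gamma2\mathbb E|G|$. The normal limit and uniform integrability give $\mathbb E|G|\sim\sqrt{(2/\pi)\operatorname{Var}G}$. The ratio of the biases therefore converges to the square root of (9). Choose $m$ large, and then $N$ large.

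No decision is made after $s$, so Theorem 1 applies to the two action values there. ■

*a) Does the amplification survive the triplet critics:* It does, and it changes the action that is selected.

**Corollary 1:** Let $\beta\in[0,1)$, $K\ge2$ and $\tau(K+1)\le2$, and fix a standard error law. For every $\eta>0$ there is an MDP with one binary decision in which, at stationarity, TDD selects the optimal action with probability at least $1-\eta$, while TADD selects it with probability at most $1/2+\eta$.

*Proof:* The rule $W$ in (4) adds to the lag of $U$ an independent lag in $\{0,\dots,K-1\}$ with mean $\alpha>0$. The variance of this extra lag is at most $(K-1)\alpha\le2\rho\alpha/\tau$. Hence

$$\sigma^2(W)\le\frac{\rho}{\tau^2}+\frac{2\rho\alpha}{\tau}<\rho\,\mu(W)^2,$$

so $\chi(W)<\chi(U)$.

Let $d_1$ and $d_K$ be the standard deviations of $G$ on the fork under TDD and TADD. By Lemma 1, $d_K/d_1$ converges to a limit $\Lambda_m$ as $N\to\infty$, and $\Lambda_m\to\infty$ with $m$. Set $\Delta=\sqrt{d_1d_K}$. If $\mathcal N$ denotes the standard normal distribution function, the two success probabilities converge to $\mathcal N(\Lambda_m^{1/2})$ and $\mathcal N(\Lambda_m^{-1/2})$. Choose $m$ large, and then $N$ large. ■

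## IV. Nested Target Averaging

The average in TADD multiplies the generating function of the soft update by $A_K$. We now show that the safe operation is composition, and that no other operation is safe.

### A. Comparing Target Rules

We say that $W$ *dominates* $V$ if $B_W(x)\le B_V(x)$ for every finite MDP, every error law allowed in (1), and every pair $x$.

The proof below adapts two classical ideas. Sufficiency uses a random time change, as in Bochner's subordination [3]. Necessity uses a duality argument of the kind found in Blackwell's comparison of experiments [2].

**Theorem 3:** Let $V$ and $W$ be target rules, and suppose that $v_1=V'(0)>0$. Then $W$ dominates $V$ if and only if

$$W=V\circ\Phi\quad\text{for some target rule }\Phi.$$

In that case $\mathbb E\,\varphi(Q^W_t)\le\mathbb E\,\varphi(Q^V_t)$ for every convex, coordinatewise nondecreasing function $\varphi$.

*Proof:* Suppose first that $W=V\circ\Phi$. Let $0=S_0<S_1<\cdots$ be a random walk with steps of law $\Phi$, independent of $Z$. Run the critic with rule $V$ on the errors at the times $t-S_k$, by setting

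$$X_t^{(k)}=\Psi_V(Z_{t-S_k},Z_{t-S_{k+1}},\dots).$$

These times are distinct, so the selected errors are i.i.d. with the original law. Hence $X_t^{(0)}$ has the law of $Q_t^V$, and almost surely

$$X_t^{(0)}=T\Big(\sum_{k\ge1}v_kX_t^{(k)}\Big)+Z_t.$$

Put $Y_t=\mathbb E[X_t^{(0)}|Z]$. The steps of the walk after time $k$ are independent of $S_k$, so

$$\mathbb E[X_t^{(k)}|Z]=\sum_j\Pr(S_k=j)\,Y_{t-j}=(\Phi^kY)_t.$$

Each coordinate of $T$ is convex. Conditional Jensen's inequality now gives

$$Y_t\ge T\Big(\sum_kv_k(\Phi^kY)_t\Big)+Z_t=T\big((WY)_t\big)+Z_t.$$

By Section II-A, $Q_t^W\le Y_t$. A second use of Jensen's inequality gives

$$\mathbb E\varphi(Q^W_t)\le\mathbb E\varphi(Y_t)\le\mathbb E\varphi(X_t^{(0)})=\mathbb E\varphi(Q_t^V).$$

Taking $\varphi$ to be a coordinate proves domination.

Conversely, suppose that $W$ dominates $V$. We first show that

$$\|F\circ W\|_1\le\|F\circ V\|_1 \tag{10}$$

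for every real polynomial $F(u)=\sum_{k=1}^df_ku^k$.

Take an MDP with zero rewards in which $x_0$ leads to a state with two actions. Each action is the first pair of its own deterministic path of $d$ pairs. Give the $k$th pair of the first path the error $\gamma^{1-k}f_k^+\xi_t$, and the $k$th pair of the second path the error $\gamma^{1-k}f_k^-\xi_t$. Here $f_k^\pm$ are the positive and negative parts of $f_k$. The variables $\xi_t$ are i.i.d., equal to $1$ or $-1$ with probability $\eta/2$ each, and equal to zero otherwise.

Under $W$, the action gap is $(F\circ W)\xi$. Therefore

$$B_W(x_0)=\tfrac\gamma2\,\mathbb E\big|((F\circ W)\xi)_t\big|,$$

and the same formula holds for $V$.

For every $c\in\ell^1$ and every $J\ge1$,

$$\eta(1-\eta)^{J-1}\sum_{k=1}^{J}|c_k|\le\mathbb E\Big|\sum_{k\ge1}c_k\xi_k\Big|\le\eta\|c\|_1.$$

The lower bound follows by conditioning on $\xi_1,\dots,\xi_J$ and keeping the event that exactly one of them is nonzero. Dividing $B_W(x_0)\le B_V(x_0)$ by $\eta$ and letting $\eta\to0$ proves (10).

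Since $v_1>0$, the formal compositional inverse $V^{-1}$ exists. Define

$$\Phi=V^{-1}\circ W=\sum_{j\ge1}\phi_jz^j.$$

Fix $j$. We show that $\phi_j\ge0$.

Let $\nu(c)=\sum_kc_k^+$, which is a sublinear functional on $\ell^1$. The coefficients of $F\circ W$ and of $F\circ V$ have the same sum $F(1)$. Thus (10) implies $\nu(F\circ W)\le\nu(F\circ V)$. On the subspace of all series $F\circ V$, define

$$\ell(F\circ V)=[z^j](F\circ W),$$

where $[z^j]$ extracts a coefficient. This functional is well defined, because $F\circ V$ determines $F$. It satisfies $\ell\le\nu$.

By the Hahn–Banach theorem, $\ell$ extends to all of $\ell^1$ with $\ell\le\nu$. The extension is continuous, so

$$\ell(c)=\sum_ke_kc_k,\qquad 0\le e_k\le1.$$

For $k>j$ we have

$$0=[z^j]W^k=\ell(V^k)\ge e_kv_1^k.$$

Hence $e_k=0$ for all $k>j$. Now let $F$ be the truncation of $V^{-1}$ at degree $j$. Then $F\circ V=z+O(z^{j+1})$ and $F\circ W=\Phi+O(z^{j+1})$. It follows that

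$$\phi_j=\ell(F\circ V)=e_1\ge0.$$

All coefficients in the identity $V\circ\Phi=W$ are nonnegative, so we may evaluate it at $z=1$, allowing the value $+\infty$. This gives $V(\Phi(1))=1$, and hence $\Phi(1)=1$. Thus $\Phi$ is a target rule. ■

### B. Bias Reduction by Nested Average

Theorem 3 says where the average belongs. The averaged target should be fed back into the soft update:

$$\bar Q_t=\frac1K\sum_{k=1}^K\big[\tau Q_{t-k}+(1-\tau)\bar Q_{t-k}\big]. \tag{11}$$

Like the average in TADD, this *nested average* needs a buffer of $K$ tables, namely the bracketed terms.

**Corollary 2:** For the single critic (1), the following statements hold.

1) The nested average (11) dominates the soft update, for all $K$ and $\tau$.

2) Every target rule, including Averaged-DQN, dominates the hard update.

3) The bias of the soft update is nondecreasing in $\tau$, at every pair of every MDP.

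4) If $\tau<1$ and $K'\ne K$, then $UA_{K'}$ does not dominate $UA_K$. In particular, no window of length at least 2 dominates the plain soft update.

*Proof:* The rule in (11) is $U\circ(zA_K)$, which proves 1. For 2, take $V=z$ and $\Phi=W$. For 3, use the identity $U_\tau\circ U_{\tau'}=U_{\tau\tau'}$.

For 4, suppose that $UA_{K'}=(UA_K)\circ\Phi$ for a target rule $\Phi$. Then $\Phi\ne z$, so $\Phi(1/\rho)>1/\rho$, where the value $+\infty$ is allowed. By monotone convergence, $\Phi(z_0)\ge1/\rho$ for some $z_0\in(0,1/\rho)$. The nonnegative series $(UA_K)\circ\Phi$ then diverges at $z_0$, whereas $UA_{K'}$ converges there. This is a contradiction. ■

## V. Discussion and Analysis

### A. The Published Parameters

Most experiments in [15] use $\tau=0.005$, $K=2$ and $\beta=0.95$, which satisfy the hypotheses of Corollary 1. For these values, $\chi(U)/\chi(W)\approx1.00025$. The forks that give a large amplification are therefore enormous, and their discounts are very close to 1. They rule out a general guarantee, but they do not contradict the gains reported on the control benchmarks. We report no experiments.

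### B. The Cost of a Guarantee

Mean lags multiply under composition: $\mu(V\circ\Phi)=\mu(V)\mu(\Phi)$. By Theorem 3, any other rule that dominates the soft update has a mean lag strictly greater than $1/\tau$. A uniform reduction of the long-run bias thus always requires older targets. For (11), the mean lag grows by the factor $(K+1)/2$.

### C. Scope of the Results

Our critics are tables, the errors are independent over time, and the actor is exactly greedy. The guarantees concern a single critic, as does the variance analysis in [15]. We do not claim them for (2), whose target is not convex.

Sufficiency in Theorem 3 holds for every error law, while the proof of necessity uses errors that are correlated across pairs. Theorem 2(2) and Corollary 1 need only standard errors. We leave open the exact bias order when the errors are restricted to be standard.

## VI. Conclusion

With nonnegatively correlated errors, averaging soft targets never increases the variance of a value under a fixed policy. When $\tau<\tau_K$, however, it weakens the cancellation of errors between actions, and the overestimation can grow by any factor. The changes to a target rule that never increase the bias are exactly the random time changes $V\mapsto V\circ\Phi$. Lowering the soft update rate and nesting the average inside the soft update are both of this form. For $\tau<1$, the average used in TADD is not.

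## References

[1] O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In *International Conference on Machine Learning*, 2017.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[3] S. Bochner. Diffusion equation and stochastic processes. *Proceedings of the National Academy of Sciences*, 35:368–370, 1949.

[4] X. Chen, C. Wang, Z. Zhou, and K. Ross. Randomized ensembled double Q-learning: Learning fast without a model. In *International Conference on Learning Representations*, 2021.

[5] S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. In *International Conference on Machine Learning*, 2018.

[6] Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *International Conference on Learning Representations*, 2020.

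[7] D. Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. *arXiv:2606.02645*, 2026.

[8] T. P. Lillicrap *et al.* Continuous control with deep reinforcement learning. In *International Conference on Learning Representations*, 2016.

[9] J. E. Littlewood. On inequalities in the theory of functions. *Proceedings of the London Mathematical Society*, 23:481–519, 1925.

[10] V. Mnih *et al.* Human-level control through deep reinforcement learning. *Nature*, 518:529–533, 2015.

[11] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proceedings of the Connectionist Models Summer School*, 1993.

[12] H. van Hasselt, A. Guez, and D. Silver. Deep reinforcement learning with double Q-learning. In *AAAI Conference on Artificial Intelligence*, 2016.

[13] S. Weissmann, T. Aach, B. Wille, S. Kassing, and L. Döring. The role of target update frequencies in Q-learning. *arXiv:2602.03911*, 2026.

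[14] A. Wintner. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, 1938.

[15] D. Wu, X. Dong, J. Shen, and S. C. H. Hoi. Reducing estimation bias via triplet-average deep deterministic policy gradient. *IEEE Transactions on Neural Networks and Learning Systems*, 2020. doi:10.1109/TNNLS.2019.2959129.

[16] A lag-variance criterion for target network shaping: From linear critic-target dynamics to deep reinforcement learning. *arXiv:2612.23064*, 2026.
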